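\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{RMQ}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator*{\av}{av}
\renewcommand{\labelenumi}{\textbf{\arabic{enumi})}}
\begin{document}
\title{Optimal uniform rates in fixed-design regression with Gibbs errors at any temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fixed-design regression on $\Z^d$ when the errors form a stationary Gibbs field with an unknown smooth interaction of finite range. No mixing, projective or covariance condition is imposed. Under a condition on the size of the errors, the regression function can be recovered, up to an unidentifiable additive constant, at Stone's uniform rate for independent errors if and only if the interaction is not invariant under the addition of constants to the field. This holds for every H\"older smoothness, and the criterion is always met for $d\le2$. For confining interactions and smoothness at most one, our estimator also reaches the exact minimax constant. The results cover phase coexistence and critical fields, for which kernel estimators can lose a power of $n$.

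\medskip\noindent
{\em AMS Subject Classifications}: 60G60, 62G08, 62M40, 82B20.\\
{\em Short title:} Regression with Gibbs errors.
\end{abstract}

\section{Introduction}
In image analysis and spatial statistics, the errors at neighbouring sites interact, and Gibbs fields are the standard model for this interaction (see Guyon \cite{Guyon}). We consider the regression model
\begin{equation}\label{model}
Y_i=g(i/n)+\eps_i,\qquad i\in\Lambda_n=\{1,\dots,n\}^d,
\end{equation}
where $g$ is an unknown function of H\"older smoothness $s$ and $(\eps_i)_{i\in\Z^d}$ is a stationary real random field. For regular independent errors, the best rate of uniform convergence is
$$
\psi_n=\left(\frac{\log n}{n^d}\right)^{s/(2s+d)}
$$
(Stone \cite{Stone82}). El Machkouri \cite{EM} asked under which conditions this rate survives spatial dependence. For Lipschitz $g$ he obtained it with a kernel estimator, for bounded errors satisfying a projective criterion, and he obtained nearly optimal rates for unbounded errors. His examples are Gibbs fields which are martingale differences or satisfy Dobrushin's uniqueness condition. The purpose of this paper is to answer the question by a necessary and sufficient condition, for Gibbs errors with a smooth interaction at an arbitrary temperature.

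Later work on uniform rates also relies on weak dependence. See Chen and Christensen \cite{CC} for series estimators, Kurisu and Matsuda \cite{KM1}, \cite{KM2} for spatial trends, and Matsuoka and Torrent \cite{MT} for strongly mixing arrays in a fixed design. For long-range dependent errors, Hall and Hart \cite{HH} showed that the optimal rates can be slower. Exact constants in the uniform norm were found for Gaussian white noise by Korostelev \cite{Kor}, Donoho \cite{Don} and Bertin \cite{Ber}. For independent non-Gaussian errors, the inverse Fisher information plays the role of the variance (Stone \cite{Stone75}, Grama and Nussbaum \cite{GN}). On the other hand, a finite-dimensional parameter of a Gibbs field observed without trend can be estimated regardless of phase transitions (Comets \cite{Com}, Almeida and Gidas \cite{AG}). We know of no earlier result giving the rate $\psi_n$ for critical Gibbs errors, even with a known interaction.

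We show that for Gibbs errors the answer is governed by a symmetry of the interaction, whatever the decay of correlations. If adding a constant to the field leaves the interaction unchanged, every estimator loses a power of $n$. Otherwise the shape of $g$ is estimated at the rate $\psi_n$ by a single procedure, which knows only a bound on the range of the interaction. This procedure learns the force $\rho$ acting on a site from a small corner of the data. It then solves, for each $x$, a local equation
$$
\sum_i K\Big(\frac{x-i/n}{h}\Big)\,\hat F\big((Y_{i+j}-t)_{|j|\le r}\big)=0
$$
in $t$, where $\hat F$ is a truncated version of the estimated force. The main difficulty is that no rate is available in the ergodic theorem, so an error on $\rho$ need not average out. We therefore have to estimate $\rho$ nonparametrically, in the presence of the trend, at a rate faster than $\psi_n$.

Several tools are borrowed: the coding sets of Besag \cite{Besag}, estimation by integration by parts (Almeida and Gidas \cite{AG}, Hyv\"arinen \cite{Hyv}), the extremal bumps of Korostelev \cite{Kor}, and the deformations of the field used in Mermin--Wagner arguments (Dobrushin and Shlosman \cite{DS}, Fr\"ohlich and Pfister \cite{FP}, and Richthammer \cite{Ric} for deformations depending on the configuration).

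Section 2 describes the class of errors, Section 3 states the results, and Section 4 contains the construction of the estimator and all the proofs.

\section{Notations and Assumptions}
We write $|\cdot|$ for the maximum norm of a vector, $\sharp\Delta$ for the cardinality of a set $\Delta$, and $\av_{i\in\Delta}$ for the average over $\Delta$. If $z$ is a vector and $t\in\R$, then $z+t$ is obtained by adding $t$ to every coordinate. Fix an integer $r\ge1$ and put $B=\{-r,\dots,r\}^d$ and $b=\sharp B$. The following two assumptions are in force throughout.
\begin{itemize}
\item[\textbf{A1)}] $g$ belongs to the class $\Sigma(s,L)$, where $s,L>0$. With $l=\lceil s\rceil-1$, this is the set of functions on $[0,1]^d$ whose derivatives of order $0,\dots,l$ are bounded by $L$, and whose derivatives $f$ of order $l$ satisfy $|f(x)-f(y)|\le L|x-y|^{s-l}$.
\item[\textbf{A2)}] The interaction $U$ is a $C^\infty$ function of $(\phi_j)_{j\in\{0,\dots,r\}^d}$. The function $U$ and each of its derivatives are bounded by some polynomial.
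\end{itemize}
For $\phi\in\R^{\Z^d}$ let $\tau_i\phi=(\phi_{i+j})_j$. The Hamiltonian is the formal sum $H=\sum_iU\circ\tau_i$, and $H_\Delta$ is the sum of the terms for which $i+\{0,\dots,r\}^d$ meets $\Delta$. A {\em state} is a stationary probability measure on $\R^{\Z^d}$, with finite moments of all orders, such that for every finite $\Delta$ the conditional law of $(\phi_i)_{i\in\Delta}$ given the other coordinates has a density proportional to $e^{-H_\Delta}$. We always assume that the law $\nu$ of $\eps$ is a state. It need not be unique or ergodic.

Let $\partial_j=\partial/\partial\phi_j$ and $D=\sum_j\partial_j$. Define
$$
\rho=\partial_0H,\qquad J=D\rho,\qquad I(\nu)=\int J\,d\nu .
$$
Both $\rho$ and $J$ are functions on $\R^B$. For independent errors, $I(\nu)$ is the Fisher information for location. We consider the following conditions.
\begin{itemize}
\item[\textbf{C1)}] For every integer $p\ge1$ there is $M_p<\infty$ such that, for every $A>0$,
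$$
\P\Big(\av_{i\in\Lambda_m}|\eps_i|^p>M_p\Big)=O(m^{-A}).
$$
\item[\textbf{C2)}] $J$ is not identically zero. Equivalently, $\rho(\cdot+t)\ne\rho$ for some $t\in\R$.
\item[\textbf{C3)}] The interaction is confining: there are $c_0,C_0>0$ and $0<\vartheta<1$ such that
$$
\operatorname{sign}(\phi_0)\rho(\phi)\ge c_0\quad\text{whenever}\quad|\phi_0|\ge C_0+\vartheta\max_{j\in B\setminus\{0\}}|\phi_j|.
$$
\end{itemize}
Condition \textbf{C1)} restricts the size of the errors and does not force the correlations to tend to zero. When it holds, we let $\mathcal M$ be the set of states $\mu$ with $\int|\phi_0|^pd\mu\le M_p$ for all $p$, and we put
$$
I_*=\inf_{\mu\in\mathcal M}I(\mu).
$$
Lemma \ref{positive} below shows that $0<I_*<\infty$ under \textbf{C1)} and \textbf{C2)}. We call $\rho$ {\em aperiodic} if $\rho(\cdot+t)\ne\rho$ for every $t\ne0$.

The law of $\eps+t$ is a state for $U(\cdot-t)$. Hence, when $U$ is unknown, model (\ref{model}) can determine $g$ only up to an additive constant, and we use the loss
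$$
[f]=\inf_{c\in\R}\|f-c\|_\infty .
$$
Finally, for $0<s\le1$ and $\iota>0$, we set
\begin{equation}\label{vn}
v_n(\iota)=L^{d/(2s+d)}\left(\frac{d(d+s)}{2s^2\,\iota}\,\frac{\log n}{n^d}\right)^{s/(2s+d)}.
\end{equation}

\section{Main results}
When a supremum over $g$ appears inside a probability, the same realization of $\eps$ is used for all $g$, and $\P$ is understood as an outer probability.

\begin{Th}\label{upper}
Let $s,L>0$ and $\lambda>1$. There is an estimator $g_n$, depending only on $d,r,s,L$ and $\lambda$, with the following properties whenever \emph{\textbf{C1)}} and \emph{\textbf{C2)}} hold.
\begin{enumerate}
\item There is $C_*=C_*(d,s,L,\lambda,I_*)$ such that, for $n\ge n_0$,
$$
\P\Big(\sup_{g\in\Sigma(s,L)}[g_n-g]>C_*\psi_n\Big)\le n^{-(\lambda-1)/8}.
$$
The integer $n_0$ depends on $\nu$ only through $U$ and the constants in \emph{\textbf{C1)}}.
\item If $s\le1$, one can take $C_*\psi_n=\lambda v_n(I_*)$.
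\item Suppose that $\rho$ is aperiodic, and that it is either known, or unknown but odd. Then there is a real statistic $\hat c$ such that both statements hold with $\|g_n+\hat c-g\|_\infty$ in place of $[g_n-g]$.
\end{enumerate}
\end{Th}

The lower bounds hold even for estimators which use the law of the errors. Put
$$
p_n(t)=\inf_{\hat g}\sup_{g\in\Sigma(s,L)}\P\big([\hat g-g]\ge t\big),\qquad \bar J=\limsup_{m\to\infty}\av_{i\in\Lambda_m}J(\tau_i\eps).
$$
Note that $E\bar J=I(\nu)$, and that $\bar J=I(\nu)$ a.s. if $\nu$ is ergodic.

\begin{Th}\label{lower}
Let $\nu$ be any state.
\begin{enumerate}
\item There is $c_1>0$ such that $\liminf_n p_n(c_1\psi_n)\ge1/2$.
\item If $d\ge3$ and \emph{\textbf{C2)}} fails, there is $c_1>0$ such that
$$
\liminf_{n\to\infty}p_n\bigg(c_1\Big(\frac{\log n}{n^{d-2}}\Big)^{s/(2s+d-2)}\bigg)\ge\frac12 .
$$
\item If $s\le1$ and $\iota>0$, then $\liminf_np_n(v_n(\iota))\ge\P(\bar J<\iota)$.
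\end{enumerate}
\end{Th}

The next proposition shows that our conditions are mild. Its first part is a form of the classical result of \cite{DS} and \cite{FP}. The second is in the spirit of Ruelle's estimates \cite{Ruelle}.

\begin{Prop}\label{conditions}
Assume that $U$ has at least one state.
\begin{enumerate}
\item If $d\le2$, then \emph{\textbf{C2)}} holds.
\item If \emph{\textbf{C3)}} holds, then $\rho$ is aperiodic and all states satisfy \emph{\textbf{C1)}} with the same constants. With these constants, $I_*$ is the minimum of $I$ over all states.
\end{enumerate}
\end{Prop}

Combining these results, we obtain the announced characterization and the exact constant.

\begin{Cor}\label{iff}
Assume \emph{\textbf{C1)}} and let $s,L>0$. The following are equivalent, and they always hold if $d\le2$.
\begin{enumerate}
\item Some estimator satisfies $\sup_{g\in\Sigma(s,L)}[g_n-g]=O(\psi_n)$ almost surely.
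\item Condition \emph{\textbf{C2)}} holds.
\item $I(\nu)>0$.
\end{enumerate}
\end{Cor}

\begin{Cor}\label{exact}
Assume \emph{\textbf{C3)}} and $s\le1$, and let $\nu$ range over all states of $U$. For every $\lambda>1$, the estimator of Theorem \ref{upper} satisfies
$$
\sup_\nu\,\P\Big(\sup_{g\in\Sigma(s,L)}[g_n-g]>\lambda v_n(I_*)\Big)\longrightarrow0,
$$
whereas
$$
\inf_{\hat g}\sup_\nu\sup_{g\in\Sigma(s,L)}\P\big([\hat g-g]\ge\lambda^{-1}v_n(I_*)\big)\longrightarrow1 .
$$
If $\rho$ is known or odd, the same holds for the uniform norm, with $g_n+\hat c$ in place of $g_n$.
\end{Cor}

For $d=1$ and independent $N(0,\sigma^2)$ errors, $I_*=\sigma^{-2}$ and (\ref{vn}) gives Korostelev's constant \cite{Kor}.

\begin{RMQ}
The lattice $\phi^4$ model has the force
$$
\rho(\phi)=4\alpha\phi_0^3+2\alpha'\phi_0-\beta\sum_{j\sim0}\phi_j,\qquad\alpha,\beta>0,\quad\alpha'\in\R,
$$
where the sum is over nearest neighbours. It is odd and satisfies \textbf{C3)}, so Corollary \ref{exact} holds in the uniform norm at every temperature. Every state is a mixture of two opposite phases (\cite{GPPS}, Theorem 1.2), and therefore $I_*=12\alpha E\eps_0^2+2\alpha'-2d\beta$ in every state.

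At the critical point, for $d\ge3$, the errors are centered \cite{GPPS} and $E\eps_0\eps_i\ge c_1|i|^{1-d}$ for $i\neq0$ (see \cite{DCP}, (1.7)). The kernel estimator of \cite{EM} with bandwidth $h$ then has variance at least of order $(nh)^{1-d}$, and maximal bias of order $h$ on $\Sigma(1,L)$. Its root mean square error is thus at least of order $n^{-(d-1)/(d+1)}$. For $d=3$ this is $n^{-1/2}$, while $\psi_n=n^{-3/5}(\log n)^{1/5}$.
\end{RMQ}

\begin{RMQ}
The Gaussian free field in dimension $d\ge3$ violates \textbf{C2)}. Its averages over cubes of side $nh$ are Gaussian with variance $O((nh)^{2-d})$, so for $s\le1$ local averages attain the bound of Theorem \ref{lower}, point 2. We do not claim that this bound is sharp for every interaction violating \textbf{C2)}.
\end{RMQ}

\begin{RMQ}
Adding the mean residual to $g_n$ gives a uniform error of at most $2[g_n-g]+|\av_{\Lambda_n}\eps_i|$. In general, however, centering the errors does not identify the level of $g$. Indeed, let $Y$ be a nontrivial mixture of two phases with different means, and put $g=EY_0$ and $\eps=Y-g$. Changing the weights of the mixture changes $g$, while the laws of $Y$ remain equivalent.
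\end{RMQ}

\section{Proofs}
Let $X_i=(\eps_{i+j})_{j\in B}$ and $H_{ij}=\partial_i\partial_jH(\eps)$. A function $F$ on $\R^{\Z^d}$ is {\em local} if it depends on finitely many coordinates, and we then write $F_i=F(\tau_i\eps)$. Thus $J_i=\sum_jH_{ij}$, and $H_{ij}=0$ for $|i-j|>r$. We say that $F$ is {\em null} if $E(F(\eps)\mid\eps_j,\,j\ne0)=0$. We put
$$
\partial^*\chi=\chi\rho-\partial_0\chi,\qquad\En(u)=\sum_{|i-j|\le r}(u_i-u_j)^2,
$$
where $u$ always denotes a deterministic, finitely supported family of reals. A {\em test function} is an element of $C^1_c(\R^\Delta)$ for some finite $\Delta\supset B$. We begin with standard facts.

\begin{lemma}\label{basic}
\begin{enumerate}
\item If $\chi$ is local and $C^1$, and $\chi$ and its gradient are polynomially bounded, then $E(\chi(\eps)\rho_j)=E\,\partial_j\chi(\eps)$. Moreover $\partial^*\chi$ is null, and in particular so is $\rho$.
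\item There are test functions $\chi_1,\chi_2,\dots$ such that every stationary $\mu$ with finite moments and with $\int\partial^*\chi_l\,d\mu=0$ for all $l$ is a state.
\item Let $F$ be null and depend only on $(\phi_j)_{|j|\le l}$. For $p\ge2$ and $t>0$,
$$
\Big\|\sum_iu_iF_i\Big\|_p\le C_p\|F_0\|_p\|u\|_2,\qquad
\P\Big(\Big|\sum_iu_iF_i\Big|>t\|F\|_\infty\|u\|_2\Big)\le Ce^{-t^2/C},
$$
where $C$ depends only on $d,l$, and $C_p$ only on $d,l,p$.
\end{enumerate}
\end{lemma}
\begin{proof}
For compactly supported $\chi$, the first identity is an integration by parts against the conditional density of $\eps_j$. The general case follows by truncation. Multiplying $\chi$ by functions which do not depend on $\phi_0$ shows that $\partial^*\chi$ is null.

For the second point, by separability we can choose the $\chi_l$ so that the identities extend to all test functions, and by stationarity they then hold at every site. Let $\Delta'\supset\Delta+B$ be finite, $\chi\in C^1_c(\R^{\Delta'})$ and $j\in\Delta$. The identity for $\chi e^{H_\Delta}$ at the site $j$ reads $\int e^{H_\Delta}\partial_j\chi\,d\mu=0$. Hence $e^{H_\Delta}$ times the marginal of $\mu$ on $\R^{\Delta'}$ is the product of Lebesgue measure on $\R^\Delta$ with some measure. Letting $\Delta'\uparrow\Z^d$ shows that $\mu$ is a state.

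Finally, on each coset of $(l+1)\Z^d$ the $F_i$ are martingale differences in any order. We apply the inequalities of Burkholder and Azuma on each coset.
\end{proof}

\begin{lemma}\label{positive}
For every state $\nu$ we have $I(\nu)\ge0$, with equality if and only if $J\equiv0$. Under \emph{\textbf{C1)}} and \emph{\textbf{C2)}}, $\nu$ belongs to $\mathcal M$, the infimum $I_*$ is attained, and $I_*>0$.
\end{lemma}
\begin{proof}
Let $F=\rho$, or $F=\partial^*\chi$ with $\chi\in C_c^\infty(\R^B)$. By Lemma \ref{basic},
\begin{equation}\label{cov}
m^{-d}E\Big(\sum_{i\in\Lambda_m}F_i\sum_{j\in\Lambda_m}\rho_j\Big)\longrightarrow E\,DF(\eps).
\end{equation}
With $F=\rho$ we get $I(\nu)=\lim m^{-d}E(\sum_{\Lambda_m}\rho_j)^2\ge0$. With $F=\partial^*\chi$ we have $DF=\chi J+\partial^*D\chi$, so the limit in (\ref{cov}) is $\int\chi J\,d\nu$. The Cauchy--Schwarz inequality and Lemma \ref{basic} give
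$$
\Big|\int\chi J\,d\nu\Big|\le C_\chi\, I(\nu)^{1/2}.
$$
If $I(\nu)=0$, it follows that $J(X_0)=0$ a.s. Since $X_0$ has a positive density and $J$ is continuous, $J\equiv0$.

The averages in \textbf{C1)} are bounded in $L^2$ and have mean $E|\eps_0|^p$, so $\nu\in\mathcal M$. The set $\mathcal M$ is tight, and it is weakly closed by Lemma \ref{basic}. By uniform integrability $I$ is continuous on $\mathcal M$, so it attains its infimum, which is positive.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
We first treat $s\le1$, allowing the H\"older constant to decrease with $n$. The case $s>1$ will follow by iteration. Put $R=\log\log n$.

\begin{Prop}\label{key}
Fix $0<s\le1$, $\lambda>1$, $L_1>0$ and $0<\eta\le1/8$. Let $0<L\le L_1$ be such that
$$
N=(n^{2s}/L^2)^{1/(2s+d)}\in[n^\eta,n^{1-\eta}].
$$
There are statistics $\hat f,\hat a,\hat\rho$, not depending on $U$ or $\nu$, with the following property under \emph{\textbf{C1)}} and \emph{\textbf{C2)}}. For $n\ge n_0$, where $n_0$ does not depend on $L$, there is an event of probability at least $1-n^{-(\lambda-1)/7}$ on which, for every $g$ with $\|g\|_\infty\le L_1$ and $|g(x)-g(y)|\le L|x-y|^s$, some $c\in n^{-d}\Z\cap[-L_1,L_1]$ satisfies
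$$
\|\hat f-(g-c)\|_\infty\le\hat a\le\lambda^{1/2}v_n(I_*),\qquad\sup_{|z|\le R}|\hat\rho(z)-\rho(z-c)|\le N^{-d/2-s\eta/4}.
$$
\end{Prop}

\paragraph{Construction of the estimator.} Put
$$
\delta=N^{-d/2}=L(N/n)^s,\qquad m=\lfloor N^{1-\eta}\rfloor,\qquad k=\lfloor N^\kappa\rfloor,
$$
where $\kappa>0$ is a small number depending only on $d,r,s,\eta$. For $i\in\Lambda_n^\circ=\{r+1,\dots,n-r\}^d$ let $Z_i=(Y_{i+j})_{j\in B}$. An {\em $m$-cube} is a cube of side $m$ contained in $\Lambda_n^\circ$. Define the $C^3$ cutoff
$$
G(z)=\prod_{j\in B}(1-z_j^2/R^2)_+^4 .
$$
Let $\e(z)$ be the column vector of the products of Legendre polynomials of degree at most $k$ in each variable, orthonormal in $L^2([-R,R]^B)$. If an operation below is undefined, all the statistics are set to zero.

{\em Step 1: the force.} Split the corner $\{r+1,\dots,r+m\lfloor N^{2\eta}\rfloor\}^d$ into $m$-cubes. Let $\W$ be the family of their intersections with $(3r+1)\Z^d$. Define
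$$
\hat A_W=\av_{i\in W}(G\e\e^T)(Z_i),\qquad\hat{\mathbf b}_W=\av_{i\in W}\partial_0(G\e)(Z_i),\qquad\hat\theta=\av_{W\in\W}\hat A_W^{-1}\hat{\mathbf b}_W,
$$
and put $\hat\rho=\hat\theta^T\e$ and $\hat F=G\hat\rho-\partial_0G$. We invert on each block before averaging because this cancels the first order effect of the trend, however the empirical law of the errors varies between blocks.

{\em Step 2: the local equations.} Given $\iota>0$, let $a=v_n(\iota)$ and $h=(a/L)^{1/s}$. For $x$ in the grid of $[0,1]^d$ with mesh $1/\lceil h^{-1}\log n\rceil$, put
\begin{equation}\label{weights}
u_i=(a-L|i/n-x|^s)_+\mathbf 1_{\{i\in\Lambda_n^\circ\}},\qquad T(x,t)=\sum_iu_i\hat F(Z_i-t).
\end{equation}
Define recursively
$$
\hat f_\iota(x)=\sup\{t:\ |t-t_0|\le\sqrt\delta,\ T(x,t)>0\},
$$
with $\hat f_\iota(x)=t_0$ if this set is empty. Here $t_0=0$ for $x=0$. Otherwise $t_0=\hat f_\iota(x')$, where $x'$ is obtained by lowering the first nonzero coordinate of $x$ by one step. Extend $\hat f_\iota$ to $[0,1]^d$ by its value at a nearest grid point.

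{\em Step 3: the information.} With $\iota_0=1/\log n$, put
$$
\hat I=\min_{m\text{-cubes }\Delta}\ \av_{i\in\Delta}D\hat F\big(Z_i-\hat f_{\iota_0}(i/n)\big).
$$
Let $\hat\iota$ be the largest multiple of $\iota_0$ not exceeding $\hat I/\lambda$. Set $\hat f=\hat f_{\hat\iota}$ and $\hat a=(1+(\log n)^{-s})v_n(\hat\iota)$.

\paragraph{Conventions.} In the proof of Proposition \ref{key}, $n$ is large. All constants and all $o(\cdot)$ bounds are deterministic. They depend only on the fixed parameters, on $U$ and on the constants in \textbf{C1)}. An event holds {\em with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. Such bounds survive a union over polynomially many events. Let $\LL=n^{-d}\Z\cap[-L_1,L_1]$ and
$$
\zeta_i=\Big(1+\max_{|j-i|\le2r}|\eps_j|\Big)\Big(1+|\rho_i|+\sum_jH_{ij}^2\Big),\qquad I_n=\min_{m\text{-cubes }\Delta}\ \av_{i\in\Delta}J_i .
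$$
The next lemma takes the place of a mixing condition.

\begin{lemma}\label{info}
Fix $0<t\le I_*/2$. With overwhelming probability,
\begin{equation}\label{good}
\av_{i\in\Delta}\zeta_i\le C\ \text{ for every $m$-cube }\Delta,\qquad I_*-t\le I_n\le C.
\end{equation}
\end{lemma}
\begin{proof}
The upper bounds follow from \textbf{A2)} and \textbf{C1)}. For the lower bound, we claim that there is an integer $q$ with the following property. If $m\ge q$ and a configuration $\phi$ satisfies
$$
\av_{i\in\Lambda_m+B}|\phi_i|^p\le M_p\quad(p\le q),\qquad\Big|\av_{i\in\Lambda_m}\partial^*\chi_l(\tau_i\phi)\Big|\le\frac1q\quad(l\le q),
$$
then $\av_{\Lambda_m}J(\tau_i\phi)\ge I_*-t$.

Suppose not. Take a counterexample for each $q$, and let $\mu_q$ be the empirical measure of the configurations $\tau_i\phi$, $i\in\Lambda_m$. This sequence is tight. Any limit point $\mu$ is stationary and has moments bounded by the $M_p$. It also annihilates each of the bounded continuous functions $\partial^*\chi_l$. By Lemma \ref{basic}, $\mu\in\mathcal M$. The moment bounds make $J$ uniformly integrable, so $I(\mu)\le I_*-t$, a contradiction.

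By \textbf{C1)} and Lemma \ref{basic}, these finitely many inequalities hold w.o.p. for $\eps$ on all $m$-cubes.
\end{proof}

We shall use (\ref{good}) as follows. Let $\Pi\subset\Lambda_n^\circ$ be a box with all sides at least $N/2$. Let $0\le w_i\le\bar w$ be weights on $\Pi$ whose oscillation on $m$-cubes is $o(\bar w)$. We can tile $\Pi$ by $m$-cubes, up to a remainder covered by $o(\sharp\Pi/m^d)$ further $m$-cubes. Hence (\ref{good}) implies
\begin{equation}\label{tiling}
\sum_{i\in\Pi}\zeta_i\le C\sharp\Pi,\qquad\sum_{i\in\Pi}w_iJ_i\ge I_n\sum_{i\in\Pi}w_i-o(\bar w\,\sharp\Pi).
\end{equation}

\begin{lemma}\label{learn}
With overwhelming probability, for every $g$ as in Proposition \ref{key} there is $c\in\LL$ such that $|g(0)-c|=o(\sqrt\delta)$, and such that $\hat\rho-\rho(\cdot-c)$ and its first derivatives are bounded by $\delta N^{-s\eta/4}$ on $[-R,R]^B$.
\end{lemma}
\begin{proof}
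Write $O^*(x)$ for a scalar, vector or matrix of norm at most $k^{C'}x$, where $C'$ depends only on $d$ and $r$. Factors $\log n$ and $\exp(R^C)$ are eventually smaller than $k$, so this notation absorbs them. The dimension of $\e$ is $O^*(1)$. The functions $G\e$, $G\e\e^T$ and $\partial_0(G\e)$ are bounded and Lipschitz on $\R^B$, with constants $O^*(1)$.

Let $\theta(c)$ be the vector of the coefficients of $\rho(\cdot-c)$ on $\e$, for $|c|\le L_1$. By Bessel's inequality, $\theta(c)$ and $\theta''(c)$ are $O^*(1)$. By \textbf{A2)}, the Legendre coefficients of $\rho(\cdot-c)$ decay faster than any power of the degree, with constants polynomial in $R$. Therefore
\begin{equation}\label{approx}
\theta(c)^T\e-\rho(\cdot-c)\ \text{ and its gradient are }O(n^{-d})\text{ on }[-R,R]^B.
\end{equation}
Let $\G$ be generated by the errors outside $\bigcup_{W\in\W}W$. For $c\in\LL$ define
\begin{gather*}
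A_W(c)=\av_{i\in W}(G\e\e^T)(X_i+c),\qquad\bar A_W(c)=E(A_W(c)\mid\G),\\
\xi_W(c)=\av_{i\in W}\big\{\partial_0(G\e)(X_i+c)-(G\e)(X_i+c)\rho_i\big\}.
\end{gather*}
These quantities do not involve $g$. Given $\G$, the $X_i$ with $i\in\bigcup W$ are independent, and the terms of $\xi_W(c)$ are centered by Lemma \ref{basic}. Hoeffding's inequality shows that w.o.p., for all $W\in\W$ and $c,c'\in\LL$,
\begin{equation}\label{hoeff}
\begin{gathered}
\xi_W(c)=O^*(m^{-d/2}),\qquad A_W(c)-\bar A_W(c)=O^*(m^{-d/2}),\\
\xi_W(c)-\xi_W(c')=O^*(|c-c'|m^{-d/2}).
\end{gathered}
\end{equation}

{\em Invertibility.} Split $[-R,R]^B$ into $q^b$ equal cells, where $q=8bk^2$. Fix $W$ and $c$. The boxes $i+B$, $i\in W$, are at mutual distance greater than $r$. Condition on the errors outside these boxes and on the indicators of the events $\{|X_i|\le2R\}$, $i\in W$. The $X_i$, $i\in W$, are then independent.

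Call $i$ moderate if $|\eps_j|\le2R$ for $|j-i|\le2r$. This property is determined by the conditioning. By (\ref{good}) and Markov's inequality, w.o.p. at least half of the sites of $W$ are moderate. For a moderate $i$, the conditional density of $X_i$ on $[-2R,2R]^B$ is proportional to $e^{-H_{i+B}}$, and $|H_{i+B}|\le R^C$ there. So $X_i+c$ falls in any given cell with conditional probability at least $4q^{-b}/k$. If $\kappa$ is small, Hoeffding's inequality shows that w.o.p. every cell contains $X_i+c$ for a proportion at least $q^{-b}/k$ of the sites of $W$.

Let $P=\theta^T\e$, and let $\|P\|$ be its supremum norm on $[-R,R]^B$. By Markov's inequality for polynomials, $|\partial_jP|\le k^2\|P\|/R$. There is a cell which does not touch the boundary and lies within distance $4R/q$ of a maximum point of $|P|$. On this cell, $|P|\ge\|P\|/2$ and $G\ge q^{-4b}$. Thus
$$
\theta^TA_W(c)\theta\ge\frac{\|P\|^2}{4kq^{5b}}\ge\frac{\theta^T\theta}{4kq^{5b}(2R)^b}.
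$$
Together with (\ref{hoeff}), this gives $\bar A_W(c)^{-1}=O^*(1)$ w.o.p., for all $W$ and $c$. The latter event belongs to $\G$. Applying Hoeffding's inequality again, given $\G$, we get w.o.p., for all $c\in\LL$,
\begin{equation}\label{average}
\av_{W\in\W}\bar A_W(c)^{-1}\xi_W(c)=O^*\big((m^d\sharp\W)^{-1/2}\big)=O^*(\delta N^{-d\eta/2}).
\end{equation}

{\em Removal of the trend.} The rest of the proof is deterministic. Put $\delta_1=\delta N^{-s\eta}$ and $\delta_2=\delta N^{d\eta}$. Then $n^{-d}\le\delta_1$ and $m^{-d/2}\le\delta_2\le N^{-3d/8}$. Given $g$, choose $c_W\in\LL$ within $n^{-d}$ of one of the values $g(i/n)$, $i\in W$. Choose $c\in\LL$ within $n^{-d}$ of $\av_Wc_W$. The H\"older condition gives
$$
|Z_i-X_i-c_W|\le C\delta_1\quad(i\in W),\qquad|c_W-c|+|g(0)-c|\le C\delta_2=o(\sqrt\delta).
$$
By (\ref{approx}) and (\ref{hoeff}), $\hat A_W=\bar A_W(c)+O^*(\delta_2)$ and
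$$
\hat{\mathbf b}_W-\hat A_W\theta(c_W)=\xi_W(c_W)+O^*(\delta_1)=\xi_W(c)+O^*(\delta_1+\delta_2^2).
$$
For small $\kappa$, the matrix $\hat A_W$ is therefore invertible and
$$
\hat A_W^{-1}\hat{\mathbf b}_W=\theta(c_W)+\bar A_W(c)^{-1}\xi_W(c)+O^*(\delta_1+\delta_2^2).
$$
By Taylor's formula and the choice of $c$, we have $\av_W\theta(c_W)=\theta(c)+O^*(n^{-d}+\delta_2^2)$. Since $\delta_2^2\le\delta N^{-d/4}$, it follows from (\ref{average}) that $\hat\theta-\theta(c)=O^*(\delta N^{-s\eta/2})$. We conclude by (\ref{approx}), taking $\kappa$ small enough.
\end{proof}

We turn to the local equations. From now on $\iota$ is a multiple of $\iota_0$ in $[\iota_0,C]$, $x$ is a point of the corresponding grid, and $u$ is given by (\ref{weights}). Put $\Pi=\{i\in\Lambda_n^\circ:|i/n-x|\le h\}$ and $V=\sum u_i^2$. From (\ref{vn}) we have $N\le nh\le N(\log n)^C$ and $\delta\le a\le\delta(\log n)^C$. Moreover
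$$
V\asymp a\sum u_i\asymp a^2\sharp\Pi,\qquad\En(u)=O\big(L^2n^{-2s}(nh)^d+a^2(nh)^{d-1}\big)=o(V).
$$
With $\gamma=d/(2s+d)$, a direct computation gives
\begin{equation}\label{mass}
a^2(nh)^d\int_{\R^d}(1-|y|^s)_+^2\,dy=a^2(nh)^d\frac{2^{d+1}s^2}{(d+s)(d+2s)}=\frac{2^d\gamma\log n}{\iota}.
\end{equation}
We say that $x$ has type $j$ if exactly $j$ of its coordinates are within $h$ of $\{0,1\}$. In that case, by symmetry,
\begin{equation}\label{type}
\iota V\ge(1-o(1))\,2^{d-j}\gamma\log n .
\end{equation}
For $c\in\LL$ put
$$
G^c=G(\cdot+c),\qquad F^c=\partial^*G^c,\qquad S(c)=\sum_iu_iF^c(X_i),\qquad Q=\sum_iu_i^2J_i.
$$
We have $|1-G^c(z)|\le C(1+|z|)/R$, and the derivatives of $G^c$ of orders $1$ to $3$ are $O(1/R)$. Consequently the derivatives of $F^c$ of order at most $2$ are bounded by $R^C$, and
\begin{equation}\label{DF}
DF^c(X_i)=J_i+O(\zeta_i/R).
\end{equation}

\begin{lemma}\label{expo}
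Let $\Omega_n$ be the event (\ref{good}). Then $E\big(\mathbf 1_{\Omega_n}e^{\pm S(c)-Q/2}\big)\le e^{o(V)}$.
\end{lemma}
\begin{proof}
Condition on the errors outside $\Pi$, and consider the map $\eps\mapsto\eps+\tilde u$ of $\R^\Pi$, where $\tilde u_i=u_iG^c(X_i)$. Its derivative is $\mathrm{Id}+\Xi$, where $\Xi_{ij}=O(u_i/R)$ and $\Xi_{ij}=0$ for $|i-j|>r$. The operator norm of $\Xi$ is at most $1/2$, so the map is a diffeomorphism. The change of variables formula yields
\begin{equation}\label{ward}
E\Big(e^{-\{H(\eps+\tilde u)-H(\eps)\}}\det(\mathrm{Id}+\Xi)\Big)=1.
\end{equation}
Expanding the logarithm, we get
$$
\log\det(\mathrm{Id}+\Xi)=\operatorname{tr}\Xi+O\Big(\sum_{i,j}\Xi_{ij}^2\Big)=\sum_iu_i\partial_0G^c(X_i)+o(V).
$$
Since $\tilde u_i\ne0$ implies $|X_i|\le R+L_1$, Taylor's formula gives
$$
H(\eps+\tilde u)-H(\eps)=\sum_i\tilde u_i\rho_i+\frac12\sum_{i,j}\tilde u_i\tilde u_jH_{ij}+O(aR^CV).
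$$
On $\Omega_n$, by (\ref{tiling}), replacing $\tilde u_i\tilde u_j$ by $u_iu_j$ costs $O(a^2R^{-1}\sum_\Pi\zeta_i)=o(V)$. Also
$$
\Big|\sum_{i,j}u_iu_jH_{ij}-Q\Big|=\Big|\sum_{i,j}u_i(u_j-u_i)H_{ij}\Big|\le a\,\En(u)^{1/2}\Big(\sum_{i\in\Pi}\zeta_i\Big)^{1/2}=o(V).
$$
Hence, on $\Omega_n$, the integrand in (\ref{ward}) equals $\exp(-S(c)-Q/2+o(V))$. The other sign is obtained with $-u$.
\end{proof}

Fix $\lambda'\in(1,\lambda)$ with $(\lambda'-1)/6>(\lambda-1)/7$.

\begin{lemma}\label{roots}
Outside an event of probability at most $n^{-(\lambda'-1)/6+o(1)}$, the following holds. For every $g$, with $c$ given by Lemma \ref{learn}, and every $\iota$ with $\lambda'\iota\le I_n$,
$$
\|\hat f_\iota-(g-c)\|_\infty\le(1+(\log n)^{-s})\,v_n(\iota).
$$
\end{lemma}
\begin{proof}
We work on the events of Lemmas \ref{info} and \ref{learn}. Put $f=g-c$ and $f_i=f(i/n)$. Let $t=f(x)-y$ with $a\le y\le2\sqrt\delta$. For $i\in\Pi$ we have $|f_i-t|\le2y$ and
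$$
Z_i-t-c=X_i+(f_i-t)+O(\delta N^{-s}).
$$
By Lemma \ref{learn}, $\hat F=F^c(\cdot-c)+O(\delta N^{-s\eta/4})$. Taylor's formula and (\ref{DF}) therefore give
$$
\hat F(Z_i-t)=F^c(X_i)+(f_i-t)J_i+o(y\zeta_i).
$$
Summing over $\Pi$, we obtain
$$
T(x,t)=S(c)+Q+\sum_{i\in\Pi}w_iJ_i+o(ay\,\sharp\Pi),\qquad w_i=u_i(f_i-t-u_i).
$$
The H\"older condition shows that $(y-a)u_i\le w_i\le2ay$, and that $w$ oscillates by $o(ay)$ on $m$-cubes. By (\ref{tiling}), the last two terms add up to at least
$$
\tfrac12I_*(y-a)\sum u_i-o\Big((y-a)\sum u_i\Big)-o(V)\ge-o(V).
$$
The case $t=f(x)+y$ is symmetric. Thus there is a deterministic $\omega_n\to0$ such that the inequality
\begin{equation}\label{success}
|S(c)|<Q-\omega_nV
\end{equation}
implies $T(x,f(x)-y)>0>T(x,f(x)+y)$ for all $y\in[a,2\sqrt\delta]$.

Suppose that (\ref{success}) holds at every grid point. If $|t_0-f(x)|\le\sqrt\delta/2$ in Step 2, these signs force $|\hat f_\iota(x)-f(x)|\le a$. The hypothesis on $t_0$ holds at $x=0$ by Lemma \ref{learn}. It holds at the other points by induction, since there $|t_0-f(x)|\le2a$. Passing from the grid to $[0,1]^d$ adds at most $a(\log n)^{-s}$, which gives the stated bound.

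It remains to bound the probability that (\ref{success}) fails for some $x$, some $c\in\LL$ and some $\iota\le I_n/\lambda'$. The function $F^c-F^{c'}$ is null and bounded by $R^C|c-c'|$. By Lemma \ref{basic}, w.o.p.
$$
|S(c)-S(c')|\le R^C|c-c'|V^{1/2}\log n\qquad\text{for all }\iota,x,c,c'.
$$
By (\ref{type}), this is $o(V)$ when $|c-c'|\le1/\log n$. After enlarging $\omega_n$, we may thus restrict $c$ to $O(\log n)$ values.

Fix such a $c$, a value of $\iota$ and a point $x$ of type $j$. On $\Omega_n\cap\{\lambda'\iota\le I_n\}$, (\ref{tiling}) gives $Q\ge(\max(I_*/2,\lambda'\iota)-o(1))V$. If (\ref{success}) fails on this event, then
$$
|S(c)|-Q/2\ge(1-o(1))\lambda'\iota V/2.
$$
By Lemma \ref{expo} and (\ref{type}), this has probability at most $n^{-\lambda'\gamma2^{d-j-1}+o(1)}$. Since $1/h\le n/N\le Cn^\gamma$, there are at most $n^{\gamma(d-j)+o(1)}$ triples $(c,\iota,x)$ of type $j$. Finally $d-j\le2^{d-j-1}$ and $\gamma2^{d-j-1}\ge1/6$ for $0\le j\le d$, so a union bound concludes.
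\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
We work on the events of Lemmas \ref{info}, \ref{learn} and \ref{roots}. The last one applies to $\iota_0$, so $\|\hat f_{\iota_0}-(g-c)\|_\infty\le\delta(\log n)^C$. Lemma \ref{learn} and (\ref{DF}) then give
$$
D\hat F(Z_i-\hat f_{\iota_0}(i/n))=J_i+o(\zeta_i).
$$
Hence $\hat I=I_n+o(1)$, so that $\lambda'\hat\iota\le I_n$ and Lemma \ref{roots} applies to $\hat\iota$. Moreover $\hat\iota\ge(I_*-t-o(1))/\lambda$ and $s/(2s+d)\le1/3$. If $t$ is chosen small enough in Lemma \ref{info}, we get $\hat a\le\lambda^{1/2}v_n(I_*)$.
\end{proof}

\paragraph{End of the proof of Theorem \ref{upper}.} For $s\le1$ we take $g_n=\hat f$, with $L_1=L$ and $\eta$ small. This proves points 1 and 2 in that case.

Let $s>1$. By the interpolation inequality for H\"older norms, there is $C_1=C_1(d,s,L)\ge1$ such that, for $g,g'\in\Sigma(s,L)$, the Lipschitz constant of $g-g'$ is at most $C_1[g-g']^{1-1/s}$. Put $L_1=\max(2L,2C_1L^{1-1/s})$. We use Proposition \ref{key} with exponent $1$ and with Lipschitz constants which are powers of $2$ in $[\psi_n^{1-1/s},L_1]$. For these constants,
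$$
(n/L_1)^{2/(2+d)}\le N\le n^{2s/(2s+d)},
$$
so a single $\eta$ suits all of them. There are $O(\log n)$ such constants. Hence all the corresponding events hold together with probability at least $1-n^{-(\lambda-1)/8}$, and we work on their intersection.

Start from $g^{(0)}=0$ and $t_0=L$. Suppose that $g^{(l)}\in\Sigma(s,L)$, that $t_l\in[\psi_n,L]$, and that $[g-g^{(l)}]\le t_l$. Apply Proposition \ref{key} to the data $Y_i-g^{(l)}(i/n)$, with the least power of $2$ which is at least $C_1t_l^{1-1/s}$. This is legitimate although $g^{(l)}$ is random, because the event in that proposition does not depend on the regression function. We obtain
$$
[g^{(l)}+\hat f-g]\le\hat a\le Ct_l^{\omega}\psi_n^{1-\omega},\qquad\omega=\frac{(s-1)d}{s(2+d)}<1,
$$
where $C$ depends only on $d,s,L,\lambda,I_*$.

Let $g^{(l+1)}$ be the first element $g'$ of a fixed dense sequence of $\Sigma(s,L)$ such that $[g^{(l)}+\hat f-g']\le2\hat a$. Put $t_{l+1}=\max(3\hat a,\psi_n)$, which is at most $L$ for large $n$. Then $[g-g^{(l+1)}]\le t_{l+1}$ and
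$$
t_{l+1}/\psi_n\le C(t_l/\psi_n)^\omega.
$$
For $l=\lceil\log n\rceil$ this gives $t_l\le2C^{1/(1-\omega)}\psi_n$. The estimator $g_n=g^{(l)}+\hat f$ of this last step satisfies point 1.

We now prove point 3. For every $s$, the last application of Proposition \ref{key} provides $c\in\LL$ such that
$$
\|g_n+c-g\|_\infty\le\hat a,\qquad\sup_{|z|\le R}|\hat\rho(z)-\rho(z-c)|=o(\psi_n).
$$
It is enough to find $\hat c$ with $\hat c-c=o(\psi_n)$. There are $R_0,c_1>0$ such that
\begin{equation}\label{aper}
\sup_{|z|\le R_0}|\rho(z+t)-\rho(z)|\ge c_1|t|\qquad\text{for }|t|\le4L_1.
\end{equation}
This follows from \textbf{C2)} for small $t$, and from aperiodicity and compactness for the other values. Let $\hat c$ minimize, over $t\in\LL$,
$$
\sup_{|z|\le R/2}|\hat\rho(z+t)-\rho(z)|\qquad\text{or}\qquad\sup_{|z|\le R/2}|\hat\rho(t+z)+\hat\rho(t-z)|,
$$
according as $\rho$ is known or odd. Up to $o(\psi_n)$, the expressions under the suprema are $|\rho(z+t-c)-\rho(z)|$ and $|\rho(z+t-c)-\rho(z-t+c)|$. Both vanish at $t=c$, so (\ref{aper}) gives $\hat c-c=o(\psi_n)$. \qed

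\subsection{Proof of Theorem \ref{lower}}
Put $\Gamma(u)=H(\eps+u)-H(\eps)$. By the Gibbs property, $e^{-\Gamma(u)}$ is the density of the law of $\eps-u$ with respect to $\nu$, evaluated at $\eps$. Hence $E\Gamma(u)$ is the relative entropy of the law of $\eps+u$ with respect to $\nu$.

\begin{lemma}\label{KL}
Let $\|u\|_\infty\le1$. Then $E\Gamma(u)\le C\|u\|_2^2$, and $E\Gamma(u)\le C\En(u)$ if $J\equiv0$. Moreover
$$
E\Big|\Gamma(u)-\frac12\sum_iu_i^2J_i\Big|\le C\big(\|u\|_2+\En(u)+\|u\|_\infty\|u\|_2^2\big).
$$
\end{lemma}
\begin{proof}
We use Taylor's formula and the identity $2u_iu_j=u_i^2+u_j^2-(u_i-u_j)^2$. They show that $\Gamma(u)-\sum u_i\rho_i$ equals
$$
\int_0^1(1-t)\Big\{\sum_iu_i^2J(\tau_i(\eps+tu))-\frac12\sum_{i,j}(u_i-u_j)^2\partial_i\partial_jH(\eps+tu)\Big\}dt .
$$
By Lemma \ref{basic}, $\sum u_i\rho_i$ is centered and has $L^2$ norm $O(\|u\|_2)$. The three bounds now follow from \textbf{A2)} and the finiteness of the moments.
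\end{proof}

We prove points 1 and 2 together, with $d'=d$ and $d'=d-2$ respectively. Let $h=(n^{-d'}\log n)^{1/(2s+d')}$. Let $\chi$ be smooth and supported in $(-1,1)^d$, with $0\le\chi\le\chi(0)=1$. Take $M\asymp h^{-d}$ functions $g_l=\alpha h^s\chi((\cdot-x_l)/h)$ with disjoint supports in $(0,1)^d$. For small $\alpha$ they belong to $\Sigma(s,L)$, and $[g_l-g_{l'}]=\alpha h^s$ for $l\ne l'$. By Lemma \ref{KL}, the relative entropy of the data under $g_l$ with respect to the data under $0$ is at most
$$
C\alpha^2h^{2s}(nh)^{d'}=C\alpha^2\log n.
$$
Since $\log M\asymp\log n$, Fano's inequality (see \cite{Tsy}) gives $p_n(\alpha h^s/2)\ge1/2$ for small $\alpha$ and large $n$.

For point 3 we place bumps along an edge of the cube. Let $a=v_n(\iota)$, $h=(a/L)^{1/s}$ and $h'=(2+2^{1/s})h$. For $1\le l\le M=\lfloor1/h'\rfloor-1$, put
$$
x_l=(lh',0,\dots,0),\qquad g_l=(a-L|\cdot-x_l|^s)_+,\qquad u^l_i=g_l(i/n)\mathbf 1_{\{i\in\Lambda_n\}}.
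$$
Then $M=n^{\gamma+o(1)}$. For large $n$, $g_\sigma=\sum\sigma_lg_l$ belongs to $\Sigma(s,L)$ for all $\sigma\in\{-1,1\}^M$. We take $\sigma$ uniform and independent of $\eps$.

By (\ref{mass}), $\|u^l\|_2^2\sim2\gamma\iota^{-1}\log n$, and as before $\En(u^l)=o(\log n)$. By stationarity and the ergodic theorem, the average of the $J_i$ over a large cube is close to $\bar J$ in $L^1$, uniformly in the position of the cube. Tiling the support of $u^l$ by cubes of side $\lfloor\sqrt{nh}\rfloor$ and using Lemma \ref{KL}, we get
\begin{equation}\label{LAN}
\max_{l,\pm}E\Big|\frac{\Gamma(\pm u^l)}{\log n}-\frac{\gamma\bar J}{\iota}\Big|\longrightarrow0 .
\end{equation}

Let $\G$ now be generated by the errors outside the supports of the $u^l$. Given $\G$, the errors on the different supports are independent, with densities $\pi_l$, say. Put
$$
\alpha_l=\int\min\{\pi_l(y-u^l),\pi_l(y+u^l)\}\,dy=E\big(e^{-\max_\pm\Gamma(\pm u^l)}\mid\G\big).
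$$
Given $\G$, any guess of $\sigma$ based on the data is correct with probability at most $\prod_l(1-\alpha_l/2)$. If $[\hat g-g_\sigma]<a$, there is a real $c$ such that $\sigma_l=\operatorname{sign}(\hat g(x_l)-c)$ for all $l$. So $\sigma$ belongs to a list of at most $M+1$ vectors determined by the data. Therefore
\begin{equation}\label{list}
\P([\hat g-g_\sigma]<a\mid\G)\le(M+1)\exp\Big(-\frac12\sum_l\alpha_l\Big).
\end{equation}

Let $0<\iota'<\iota$ and $A_l=\{\max_\pm\Gamma(\pm u^l)\le(\gamma\iota'/\iota)\log n\}$. Then $\alpha_l\ge n^{-\gamma\iota'/\iota}\P(A_l\mid\G)$. The event $\{\bar J<\iota'\}$ is a tail event, so it belongs to $\G$. By (\ref{LAN}), $\av_l\P(A_l\mid\G)\to1$ in probability on this event. Hence, on this event and up to a set of vanishing probability, $\sum_l\alpha_l\ge n^{\gamma(1-\iota'/\iota)+o(1)}$, and the right side of (\ref{list}) tends to zero. This gives $\liminf p_n(a)\ge\P(\bar J<\iota')$, and we let $\iota'\uparrow\iota$. \qed

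\subsection{Proof of Proposition \ref{conditions}}
Suppose that $d\le2$ and $J\equiv0$. The family $u_i=(1-\log(1+|i|)/\log l)_+$ satisfies $u_0=1$ and $\En(u)=O(1/\log l)$. Let $l\to\infty$. Lemma \ref{KL} and Pinsker's inequality show that $\eps_0+1$ has the same law as $\eps_0$, which is impossible.

Now assume \textbf{C3)}. On the constant configuration $t$, the force has the sign of $t$ when $|t|$ is large, so it is aperiodic. Put $\eps^*=\max_{j\in B\setminus\{0\}}|\eps_j|$. The logarithmic derivative of the conditional density of $\eps_0$ is $-\rho$, so
$$
\P(|\eps_0|>C_0+\vartheta\eps^*+t\mid\eps_j,\,j\ne0)\le e^{-c_0t},\qquad t\ge0.
$$
If $p$ is so large that $4b\vartheta^p\le1$, we deduce that
\begin{equation}\label{drift}
E(|\eps_0|^p\mid\eps_j,\,j\ne0)\le C_p+2(\vartheta\eps^*)^p\le C_p+\frac1{2b}\sum_{j\in B}|\eps_j|^p,
\end{equation}
where $C_p$ does not depend on the state. In particular $E|\eps_0|^p\le2C_p$.

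Let $F$ be the local null function equal to $|\eps_0|^p$ minus the left side of (\ref{drift}). Summing the translates of (\ref{drift}) gives
$$
\sum_{i\in\Lambda_m}|\eps_i|^p\le2C_pm^d+\sum_{i\in(\Lambda_m+B)\setminus\Lambda_m}|\eps_i|^p+2\sum_{i\in\Lambda_m}F_i .
$$
By Lemma \ref{basic}, the last two terms are $O(m^{d-1/2})$ in every $L^q$, uniformly over the states. Markov's inequality gives \textbf{C1)} with $M_p=2C_p+1$, and smaller values of $p$ follow by Jensen's inequality. By Lemma \ref{positive}, every state belongs to $\mathcal M$ and $I_*$ is attained. \qed

\subsection{Proof of Corollary \ref{iff}}
Statements 2 and 3 are equivalent by Lemma \ref{positive}. Statement 2 implies statement 1 by Theorem \ref{upper} with $\lambda=10$ and the Borel--Cantelli lemma. If statement 2 fails, then $d\ge3$ by Proposition \ref{conditions}. Since $(d-2)/(2s+d-2)<d/(2s+d)$, point 2 of Theorem \ref{lower} then rules out statement 1. \qed

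\subsection{Proof of Corollary \ref{exact}}
The upper bounds follow from Theorem \ref{upper} and Proposition \ref{conditions}. For the lower bound, define $\iota>I_*$ by $v_n(\iota)=v_n(I_*)/\lambda$, and take a state $\mu$ with $I(\mu)=I_*$. Under $\mu$, the event $\{\bar J<\iota\}$ has positive probability. It is a tail event and it is almost surely invariant, so $\mu$ conditioned on it is again a state. For this state, point 3 of Theorem \ref{lower} gives $p_n(v_n(\iota))\to1$. Since $[f]\le\|f\|_\infty$, the lower bound also holds in the uniform norm. \qed

\end{document}
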